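# Adversarial Bandit Problems with History

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multi-armed bandit problem with historic data, but drop the assumption that the online rewards are i.i.d. The history only reflects the average reward of each arm, and an adversary decides when the rewards arrive. We show that such history multiplies the $\sqrt n$ regret of adversarial bandits by essentially $e^{-D}$, where $D$ is an explicit Rényi divergence proportional to the amount of history. Logarithmic history therefore lowers the exponent of $n$, until the regret vanishes. The exponent we obtain is optimal, instance by instance, among algorithms with $\sqrt n$ worst-case regret. If the algorithm must also keep the usual $(\ln n)/\Delta$ bound on stochastic instances, the optimal exponent is strictly worse, and we determine it as well. Finally, we characterize the optimal regret under a prior and the set of achievable regret profiles.

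## 1 Introduction

A bandit algorithm is often deployed after its arms have been tried on a small random sample. Drawing that sample at random is easy, but nobody controls the order in which the real workload arrives. For example:

- A search engine tests $K$ retrieval functions on a random sample of users. Production traffic then arrives by time zone and in bursts.
- An operator tests $K$ classifiers on a few URLs drawn from a large backlog. The backlog must be processed in the order in which attackers created it.
- A pilot study draws patients at random from a registry. The main trial enrolls them one clinic at a time.

In each case the history has the right averages, but the online rewards are not stochastic.

Shivaswamy and Joachims [14] introduced bandits with history, and showed that logarithmic history gives constant regret for i.i.d. rewards. They set the adversarial case aside, since history cannot help against a reward sequence that is unrelated to it. Their model, however, makes two separate assumptions: the history is representative, and the online order is random. We ask what history is worth when only the first assumption holds.

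To our knowledge this question has not been studied. Later work on bandits with history [3, 4, 6, 13] keeps the online rewards stochastic, and an asymptotically optimal algorithm is now known for Bernoulli arms [6]. A random sample followed by an adversarial order has been studied for the secretary problem [7] and for online classification [11].

The closest work is that of Lattimore [9], who determined the cost of favoring an arm chosen in advance. We borrow his idea of handicapping the other arms, and the shape of his hard instances. Here the favored arm is chosen from noisy data, and the problem is to decide how strongly it can be favored. Regret bounds for a given prior on the best arm appear in [10, 12].

Our main result concerns $h_j\ln n$ historic observations of each arm $j$. For explicit numbers $\kappa_{1/2}\le\kappa_1$ that depend on the instance, the optimal regret under adversarial order is as follows, as long as the exponent is positive.

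| Guarantee the algorithm must keep | Optimal regret |
|---|---|
| About $\sqrt n$ on all instances | $n^{1/2-\kappa_1+o(1)}$ |
| Also about $(\ln n)/\Delta$ on all stochastic instances with gap $\Delta$ | $n^{1/2-\kappa_{1/2}+o(1)}$ |

Once the exponent is negative, the regret of our algorithms tends to zero.

In the stochastic setting a historic observation can be simulated by one pull, so its effect is at most additive. Against an adversary its effect is multiplicative. Moreover, a best-of-both-worlds guarantee costs only constant factors without history [15], but costs a power of $n$ with history. For small gaps, the ratio $\kappa_{1/2}/\kappa_1$ tends to $2/3$.

## 2 Problem Definition and Notation

There are $K\ge2$ arms, a known horizon $n\ge 2$, and an unknown vector $\mu\in(0,1)^K$. A best arm is denoted by $j^*$, or by $*$ in subscripts. Let $\Delta_j:=\mu_*-\mu_j$ and $\Delta=\Delta(\mu):=\min_{j\ne j^*}\Delta_j$.

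The history consists of independent observations in $[0,1]$. Arm $j$ has $H_j$ of them, each with mean $\mu_j$. Our algorithms first replace each observation $X$ by a Bernoulli($X$) draw, and our lower bounds use Bernoulli history. We may therefore take the history to be Bernoulli. The historic mean of arm $j$ is $x_j$, with $x_j:=0$ if $H_j=0$.

In round $t$, an adversary who knows the history and the past chooses rewards $X_{j,t}\in[0,1]$. Simultaneously, the algorithm chooses an arm $I_t$. It then observes $X_{I_t,t}$. The only constraint on the adversary is
$$\mathbf E\sum_{t=1}^nX_{j,t}=n\mu_j\qquad\text{for every } j. \tag{1}$$
This includes the stochastic model of [14]. It also includes any fixed table of rewards with column averages $\mu_j$, where the history is sampled with replacement from the columns.

The regret is $n\mu_*-\mathbf E\sum_tX_{I_t,t}$. For a fixed table, this is the expected regret to the best arm in hindsight. Its supremum over adversaries satisfying (1) is $R_n(\mu)$. Its supremum over i.i.d. rewards that have means $\mu$ and are independent of the history is $R^{\rm iid}_n(\mu)$. The number of pulls of arm $j$ in the first $m$ rounds is $T_j(m)$.

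Let $\mathrm{kl}$ be the Bernoulli relative entropy, with the convention $0\cdot\infty=0$. For $\theta\in[1/2,1]$ define
$$d_\theta(u,v):=\min_{y\in[0,1]}\big[\mathrm{kl}(y,u)+\theta\,\mathrm{kl}(y,v)\big]=-(1+\theta)\ln\Big(u^{\frac1{1+\theta}}v^{\frac\theta{1+\theta}}+(1-u)^{\frac1{1+\theta}}(1-v)^{\frac\theta{1+\theta}}\Big).$$
This is $\theta$ times the Rényi divergence of order $1/(1+\theta)$. The quantity that governs the regret is
$$D_j^\theta:=\min_{\mu_j\le v\le\mu_*}\big[H_*\,d_\theta(\mu_*,v)+H_j\,d_\theta(\mu_j,v)\big].$$
The function $d_\theta(u,\cdot)$ is convex and nonnegative, and vanishes at $u$. Taking $v$ to be the point of $[\mu_j,\mu_*]$ closest to $\nu_*$ therefore shows that
$$H_*\,d_\theta(\mu_*,\nu_*)+H_j\,d_\theta(\mu_j,\nu_j)\ge D_j^\theta\qquad\text{whenever }\nu_*\le\nu_j. \tag{2}$$

Finally, let
$$\psi(D):=(1+D/6)^6e^{-D}\le1,\qquad \Psi_\theta:=\sum_{j\ne j^*}\psi(D^\theta_j).$$
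For a probability vector $p$, let $S(p):=\sum_j\sqrt{p_j}-1$.

## 3 A Naive Algorithm

The simplest approach is to run HUCB1 [14] unchanged. It plays the arm that maximizes the mean of all its observations plus the width $\sqrt{2\ln(H_j+t)/(H_j+n_j)}$, where $n_j=T_j(t-1)$. The following example shows that even polynomially large history does not protect it.

**Theorem 1** *Let $\mu=(2/3,1/3)$ and $H_1=H_2=H\ge1$. If $n\ge12H^2$ is a multiple of 3, then HUCB1 has $R_n(\mu)\ge n/48-H$.*

**Proof** Let $m=n/3$. In the first $m$ rounds arm 2 pays 0, and arm 1 pays 1 exactly when HUCB1 is about to play arm 2. Afterwards, each arm pays its remaining ones first, followed by zeros. Arm 1 has at least $m$ ones left and arm 2 has exactly $m$. Thus arm 1 is never worse than arm 2, and the regret is at least $T_2(m)$.

Suppose $T_2(m)<m/2$, and consider the last pull of arm 1 in the first $m$ rounds. At that time $n_1\ge m/4\ge H^2$. All rewards observed online are zero, so the mean of arm 1 is at most $H/(H+n_1)$, which is at most its width. Hence the width of arm 2 is at most twice that of arm 1. This gives $H+n_2\ge(H+n_1)/4\ge m/16$. ∎

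Two other simple strategies are also unsatisfactory. Committing to the historic leader is insensitive to the order, but has nearly linear worst-case regret with logarithmic history [14, Theorem 1]. A minimax algorithm that ignores the history has regret $n^{1/2-o(1)}$ on every $\mu$ with a unique best arm, by Theorem 8 below with $h=0$.

## 4 Algorithms and Analysis

Our algorithms build on INF [1], in the form of Tsallis-INF [15]. The history does not enter the loss estimates. It only sets an initial offset $w_j$ and a per-round handicap $b_j$ for each arm.

> **Algorithm 1 – INF with handicaps**
> Parameters: $w,b\in\mathbb R^K$ and $0\le\beta_0\le\beta_1\le\dots\le\beta_n$ with $\beta_1\ge2$. Set $L_0=0$.
> At time $t$, let $p_t$ minimize $\langle p,\,w+tb+L_{t-1}\rangle-2\beta_tS(p)$ over probability vectors $p$.
> Play $I_t\sim p_t$ and set $L_t=L_{t-1}+(1-X_{I_t,t})\,e_{I_t}/p_{t,I_t}$.

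Write $\Phi_t(z):=\min_p[\langle p,z\rangle-2\beta_tS(p)]$. Let $\mathrm{Reg}_i$ be the expectation of $\sum_t(X_{i,t}-X_{I_t,t})$ given the history. By (1), the regret equals $\mathbf E[\mathrm{Reg}_*]$. The next lemma follows the analysis in [15], keeping track of the handicaps.

**Lemma 2** *For any adversary and any arm $i$, with expectations conditional on the history,*
$$\mathrm{Reg}_i\le w_i-\Phi_0(w)+nb_i+\sum_{t=1}^n\mathbf E\Big[\Big(2(\beta_t-\beta_{t-1})+\frac4{\beta_t}\Big)S(p_t)-\langle p_t,b\rangle\Big].$$

**Proof** Let $z_t=w+tb+L_{t-1}$ and $z_t^+=w+tb+L_t$. Evaluating the minimum in $\Phi_{t-1}$ at $p_t$ gives
$$\Phi_{t-1}(z_{t-1}^+)\le\Phi_t(z_t)-\langle p_t,b\rangle+2(\beta_t-\beta_{t-1})S(p_t). \tag{3}$$

Let $s_j=\sqrt{p_{t,j}}$. The minimizer $p_t$ is interior, so $z_{t,j}=\lambda+\beta_t/s_j$ for some $\lambda$. Hence
$$\Phi_t(z_t)=\lambda+2\beta_t-\beta_t\sum_js_j.$$
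Put $c_t=1-X_{I_t,t}$ and $y_j=c_t(\mathbf 1\{I_t=j\}/p_{t,j}-1)/\beta_t$. Then $y_j\ge-1/2$, $\sum_js_j^2y_j=0$, and $z^+_{t,j}=\lambda+c_t+\beta_t(1/s_j+y_j)$. Taking out the constant $\lambda+c_t$ and minimizing over each coordinate separately, we get
$$\Phi_t(z_t^+)\ge\lambda+c_t+2\beta_t-\beta_t\sum_j\frac{s_j}{1+s_jy_j}\ge\Phi_t(z_t)+c_t-2\beta_t\sum_js_j^3y_j^2. \tag{4}$$
The second step uses $s/(1+sy)=s-s^2y+s^3y^2/(1+sy)$.

Given the past, $\mathbf E[y_j^2]\le(1-s_j^2)/(\beta_t^2s_j^2)$. Since $s(1-s^2)\le2(s-s^2)$, the term subtracted at the end of (4) has conditional expectation at most $4S(p_t)/\beta_t$.

Now combine (3) and (4) and sum over $t$. The claim follows from $\Phi_n(z_n^+)\le w_i+nb_i+L_{n,i}$ and $\mathbf E L_{n,i}=\mathbf E\sum_t(1-X_{i,t})$. ∎

### 4.1 HINF: Playing a Forecast of the Best Arm

Suppose that the history has been turned into a probability vector $q$, which forecasts the best arm.

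> **Algorithm 2 – HINF($q$)**
> Remove the arms with $q_j=0$. Run Algorithm 1 with $\beta_t=\sqrt{2n}$ for all $t\ge0$, $w_j=\sqrt{2n/q_j}$ and $b=w/n$.

**Lemma 3** *For every arm $i$ with $q_i>0$, HINF($q$) satisfies*
$$\mathrm{Reg}_i\le\sqrt{8n}\,\Big(q_i^{-1/2}+\sum_j\sqrt{q_j}-2\Big).$$

**Proof** Let $\beta=\sqrt{2n}$ and let $\sigma$ be the expression in parentheses. The minimum in $\Phi_0(w)$ is attained at $q$, so $w_i-\Phi_0(w)=\beta\sigma$. From $2\sqrt{p_j}\le p_j/\sqrt{q_j}+\sqrt{q_j}$ and $b_j=2/(\beta\sqrt{q_j})$, we have
$$b_i+\frac4\beta S(p)-\langle p,b\rangle\le\frac{2\sigma}\beta.$$
Lemma 2 gives $\mathrm{Reg}_i\le(\beta+2n/\beta)\sigma=\sqrt{8n}\,\sigma$. ∎

It is convenient to specify $q$ by a leader $\ell$ and weights $F_j\in[1,\infty]$ for $j\ne\ell$. We set $q_j=1/(KF_j^2)$ and give the remaining mass, which is at least $1/K$, to $\ell$. Then
$$\frac{(1-\sqrt{q_\ell})^2}{\sqrt{q_\ell}}\le\sqrt K\sum_{j\ne\ell}q_j\le\sum_{j\ne\ell}\sqrt{q_j}.$$
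Together with $\sum_j\sqrt{q_j}\le\sqrt K$, Lemma 3 yields
$$\mathrm{Reg}_\ell\le\sqrt{32n/K}\,\sum_{j\ne\ell}\frac1{F_j},\qquad\mathrm{Reg}_i\le\sqrt{32Kn}\,F_i\quad(i\ne\ell). \tag{5}$$

### 4.2 HINF1: A Minimax Algorithm with Historic Data

By (5), the worst-case regret remains $\mathcal O(\sqrt{Kn})$ if $F_j$ has bounded expectation whenever arm $j$ is best. In other words, $F_j$ should be an e-value for that hypothesis, up to a constant. Subject to this, we want $\mathbf E[1/F_j]$ to be small. Rényi divergences are known to arise in such optimizations of e-values [8].

We use the generalized likelihood ratio familiar from best-arm identification [5]. The evidence that arm $k$ is better than arm $j$ is
$$G_{kj}:=\min_{0\le\nu_k\le\nu_j\le1}\big[H_k\,\mathrm{kl}(x_k,\nu_k)+H_j\,\mathrm{kl}(x_j,\nu_j)\big].$$
Let $f(y):=e^y/(1+y/3)^3$. On $[0,\infty)$ this function is increasing, with $f(0)=1$ and $f(y+y')\ge f(y)f(y')$.

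> **Algorithm 3 – HINF1**
> Let $\ell$ maximize $x_j$, and let $F_j=\max\{1,f(G_{\ell j})/K\}$ for $j\ne\ell$.
> Run HINF with this leader and these weights.

**Lemma 4** *For every $\theta\in[1/2,1]$, these weights satisfy*
$$\mathbf E\big[F_*\mathbf 1\{\ell\ne j^*\}\big]\le\min\{19,\,18\Psi_\theta\},\qquad\mathbf E\sum_{j\ne\ell}F_j^{-\theta}\le18K\Psi_\theta.$$

**Proof** Fix $j\ne j^*$, write $D=D_j^\theta$, and let
$$J=H_*\,\mathrm{kl}(x_*,\mu_*)+H_j\,\mathrm{kl}(x_j,\mu_j).$$
By Chernoff's bound, each of the two independent terms of $J$ exceeds $y$ with probability at most $2e^{-y}$. Thus $J$ is stochastically dominated by $\ln4$ plus a sum of two independent standard exponentials. Hence
$$\mathbf Ef(J)\le4\int_0^\infty\frac{y\,dy}{(1+y/3)^3}=18. \tag{6}$$

The definition of $d_\theta$ and (2) give $J+\theta G_{*j}\ge D$. Choose $J'\in[0,J]$ and $G'\in[0,G_{*j}]$ with $J'+\theta G'=D$. Then
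$$(1+J'/3)(1+G'/3)^\theta\le(1+J'/3)(1+\theta G'/3)\le(1+D/6)^2.$$
Therefore $f(J)f(G_{*j})^\theta\ge f(J')f(G')^\theta\ge1/\psi(D)$, and (6) gives
$$\mathbf E\big[f(G_{*j})^{-\theta}\big]\le18\psi(D). \tag{7}$$

Next we show that $J\ge G_{j*}+D$ whenever $x_j\ge x_*$. If $H_*H_j=0$, then $G_{j*}=D=0$. Otherwise let $v=(H_*x_*+H_jx_j)/(H_*+H_j)$. Expanding the logarithms gives
$$J=\sum_{k\in\{j^*,j\}}H_k\,\mathrm{kl}(x_k,v)+\sum_{k\in\{j^*,j\}}H_k\,\mathrm{kl}(v,\mu_k)+H_j(x_j-v)\ln\frac{\mu_*(1-\mu_j)}{\mu_j(1-\mu_*)}.$$
The first sum is at least $G_{j*}$. The second is at least $D$, by $\mathrm{kl}(v,u)\ge d_\theta(u,v)$ and (2). The last term is nonnegative. Consequently $f(G_{j*})\le f(J)/f(D)\le\psi(D)f(J)$ on this event, and
$$\mathbf E\big[f(G_{j*})\mathbf 1\{x_j\ge x_*\}\big]\le18\psi(D)\le18. \tag{8}$$

If $\ell\ne j^*$, then $x_\ell\ge x_*$, and $F_*$ is at most both $f(G_{\ell*})$ and $1+f(G_{\ell*})/K$. Summing (8) over the possible leaders proves the first claim.

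The second claim follows from (7) and the inequality
$$\sum_{j\ne\ell}F_j^{-\theta}\le K\sum_{j\ne j^*}f(G_{*j})^{-\theta}.$$
This is immediate if $\ell=j^*$. Otherwise the left side is at most $K$, and the right side is at least $K$ because $G_{*\ell}=0$. ∎

**Theorem 5** *For every $\mu$ and all amounts of history, HINF1 satisfies*
$$R_n(\mu)\le114\sqrt{Kn}\,\min\{1,\,2\Psi_1\}.$$

**Proof** Take expectations in (5). Lemma 4 and the bound $\sum_{j\ne\ell}1/F_j\le K$ give $R_n(\mu)\le\sqrt{32Kn}\min\{20,36\Psi_1\}$. ∎

Without history this is the minimax rate. With history, the regret decays exponentially in $\min_{j\ne j^*}D^1_j$, and the algorithm needs no knowledge of the gaps.

### 4.3 HINF2: Keeping Logarithmic Stochastic Regret

HINF1 does not have the logarithmic guarantee of HUCB1 when the rewards happen to be i.i.d. To obtain it, we use the learning rate of [15] and raise the weights to a power $\theta$. The main case is $\theta=1/2$.

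> **Algorithm 4 – HINF2**
> Parameter $\theta\in[1/2,1]$. Compute $\ell$ and $F_j$ as in HINF1.
> Run Algorithm 1 with $\beta_t=2\sqrt t$, $w=0$, $b_\ell=0$, and $b_j=F_j^\theta/\sqrt n$ for $j\ne\ell$.

**Theorem 6** *For every $\mu$ and all amounts of history, HINF2 satisfies*
$$R_n(\mu)\le\min\Big\{26\sqrt{Kn},\ \ 171K(1+\ln n)\sqrt n\,\Psi_\theta\Big\}.$$
*If the best arm is unique, it also satisfies*
$$R_n^{\rm iid}(\mu)\le\sum_{j\ne j^*}\frac{72(1+\ln n)}{\Delta_j}+152\sqrt n\,(\Delta\sqrt n)^{1-1/\theta}.$$
*For $\theta=1/2$, the last term is $152/\Delta$.*

**Proof** Lemma 2 gives
$$\mathrm{Reg}_*\le\sum_t\mathbf E\big[6S(p_t)/\sqrt t+b_*-\langle p_t,b\rangle\big]. \tag{9}$$
By Lemma 4, $n\,\mathbf Eb_*\le\sqrt n\min\{19,18\Psi_\theta\}$. The bound $26\sqrt{Kn}$ follows from $S\le\sqrt K$ and $b\ge0$.

Next use $S(p)\le\sum_{j\ne\ell}\sqrt{p_j}$ and $6\sqrt{p_j/t}-b_jp_j\le9/(tb_j)$. These give
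$$\mathrm{Reg}_*\le nb_*+9(1+\ln n)\sqrt n\sum_{j\ne\ell}F_j^{-\theta}.$$
Lemma 4 now proves the second bound.

For i.i.d. rewards, $\mathrm{Reg}_*=\sum_t\sum_j\Delta_j\mathbf Ep_{t,j}$. As in [15], we subtract this identity from twice (9). Since $S(p)\le\sum_{j\ne j^*}\sqrt{p_j}$ and $b_*-\langle p,b\rangle\le b_*\sum_{j\ne j^*}p_j$, we obtain
$$\begin{aligned}\mathrm{Reg}_*&\le\sum_t\sum_{j\ne j^*}\mathbf E\Big[12\sqrt{p_{t,j}/t}-\tfrac12\Delta_jp_{t,j}+\big(2b_*-\tfrac12\Delta_j\big)p_{t,j}\Big]\\&\le\sum_{j\ne j^*}\frac{72(1+\ln n)}{\Delta_j}+2nb_*\mathbf 1\{b_*>\Delta/4\}.\end{aligned}$$
The last term is zero if $\ell=j^*$. Otherwise it is at most
$$2nb_*(4b_*/\Delta)^{1/\theta-1}\le8\sqrt n\,(\Delta\sqrt n)^{1-1/\theta}F_*,$$
and Lemma 4 finishes the proof. ∎

To see how much history is needed, note that Pinsker's inequality gives
$$D_j^\theta\ge\frac{2\theta}{1+\theta}\cdot\frac{H_*H_j}{H_*+H_j}\,\Delta_j^2.$$
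Suppose that each arm has $c\ln n/\Delta^2$ observations. Then the regret of HINF1 tends to zero in every order if $c>1$. The same holds for HINF2 with $\theta=1/2$ if $c>3/2$. Thus the constant-regret phenomenon of [14] does not require stochastic rewards.

## 5 Lower Bounds

Our adversaries use two phases. The first phase shows a near tie, and the second restores the required averages.

**Lemma 7** *Let $\mu\in[a,1-a]^K$ have a unique best arm, and let $m=\lfloor an\rfloor$. Let $u\in[0,1]^K$, possibly depending on the history, satisfy $0\le u_*-u_k\le\Delta_k$ for all $k$. There is an adversary satisfying (1) that draws independent Bernoulli($u_k$) rewards in the first $m$ rounds and forces regret at least*
$$\mathbf E\sum_k(u_*-u_k)T_k(m).$$
*If $n\mu$ is an integer vector, the rewards can form a binary table with column sums exactly $n\mu$. The bound then decreases by at most $\xi:=\sum_{k\ne j^*}e^{-n\Delta_k^2/2}/(2\Delta_k)$.*

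**Proof** After round $m$, draw Bernoulli rewards with means $(n\mu_k-mu_k)/(n-m)$. These means lie in $[0,1]$ and are largest at $j^*$. The second phase therefore contributes nonnegative regret.

For a table, let arm $k$ instead pay its remaining $N_k$ ones first, where necessarily $0\le N_k\le n-m$. The algorithm then gains at most $\max_k(N_k-N_*)$ over arm $j^*$ in the second phase.

We have $N_k-N_*=Z_k-n\Delta_k$, where $Z_k=\sum_{t\le m}(X_{*,t}-X_{k,t})$. Given the history, $Z_k$ has mean at most $n\Delta_k/2$. Hoeffding's inequality, applied to its $2m\le n$ independent terms, gives
$$\mathbf E(N_k-N_*)^+\le\int_{n\Delta_k/2}^\infty e^{-2y^2/n}dy\le\frac{e^{-n\Delta_k^2/2}}{2\Delta_k}.\qquad∎$$

All lower bounds below therefore hold for exact tables as well, up to $\xi$. We also use a standard consequence of Pinsker's inequality and the chain rule [2]. Suppose two Bernoulli environments have the same law of the history and differ only in the mean of arm $j$, which is $u_j$ in the first and $u_j'$ in the second. Then
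$$\mathbf E'T_j(m)\le\mathbf ET_j(m)+m\sqrt{\mathrm{kl}(u_j,u_j')\,\mathbf ET_j(m)/2}. \tag{10}$$

### 5.1 Can the exponents be improved?

Fix $K$ and $h_1,\dots,h_K\ge0$, and let $H_j=\lfloor h_j\ln n\rfloor$. Define
$$\kappa_\theta:=\min_{j\ne j^*}\ \min_{\mu_j\le v\le\mu_*}\big[h_*\,d_\theta(\mu_*,v)+h_j\,d_\theta(\mu_j,v)\big].$$
Call a sequence of algorithms, one for each $n$, *$\theta$-safe* if there is a sequence $U_n=n^{o(1)}$ such that
$$R_n^{\rm iid}(\nu)\le U_n\sqrt n\,\big(\Delta(\nu)\sqrt n\big)^{1-1/\theta}$$
for every $\nu$ with a unique best arm.

This condition concerns stochastic instances only. For $\theta=1$ it asks for regret $U_n\sqrt n$, and for $\theta=1/2$ it asks for regret $U_n/\Delta$. HINF1 is $1$-safe. HINF2 is $\theta$-safe, by its stochastic bound when $\Delta\sqrt n\ge1$ and by its worst-case bound otherwise.

**Theorem 8** *Let $\mu$ have a unique best arm, let $\theta\in[1/2,1]$, and suppose $\kappa_\theta<1/2$. Every $\theta$-safe algorithm satisfies*
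$$R_n(\mu)\ge n^{1/2-\kappa_\theta-o(1)}.$$
*This holds even for an adversary that sees neither the history nor the actions, and changes the reward distributions only once. HINF2 attains this exponent, and so does HINF1 for $\theta=1$.*

**Proof** Attainment follows from Theorems 5 and 6, since $\min_{j\ne j^*}D_j^\theta=\kappa_\theta\ln n+\mathcal O(1)$.

Let $(j,v)$ attain the minimum in $\kappa_\theta$. We may assume that $v\ge\mu_k$ for all $k\ne j^*$. Indeed, if $v<\mu_k$ for the second best arm $k$, then the pair $(k,\mu_k)$ does at least as well.

Let $y_*$ and $y_j$ attain the minima in $d_\theta(\mu_*,v)$ and $d_\theta(\mu_j,v)$. Put
$$\alpha=h_*\mathrm{kl}(y_*,\mu_*)+h_j\mathrm{kl}(y_j,\mu_j),\qquad g=h_*\mathrm{kl}(y_*,v)+h_j\mathrm{kl}(y_j,v),$$
so that $\kappa_\theta=\alpha+\theta g$. Fix $0<\eta<1/2-\kappa_\theta$ and let $\epsilon=n^{-1/2+\theta g+\eta}$. Then $\epsilon\to0$ and $n\epsilon^2\to\infty$. Obtain $\nu^\pm$ from $\mu$ by replacing $\mu_*$ with $v$ and $\mu_j$ with $v\pm\epsilon$.

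Let $\mathcal E$ be the event that the historic sums of arms $j^*$ and $j$ are $\lfloor H_*y_*\rfloor$ and $\lfloor H_jy_j\rfloor$. By Stirling's formula,
$$\mathbf P_\mu[\mathcal E]=n^{-\alpha+o(1)},\qquad\mathbf P_{\nu^+}[\mathcal E]=n^{-g+o(1)}.$$
The sums are sufficient statistics, so the history has the same law given $\mathcal E$ under $\mu$ and under $\nu^+$. Let $\mathbf E_\pm$ denote expectation when the history has this conditional law and the online rewards are Bernoulli($\nu^\pm$). Choose $a>0$ with $\mu\in[a,1-a]^K$, and let $m=\lfloor an\rfloor$.

Under $\nu^+$, arm $j$ is best and $\Delta(\nu^+)=\epsilon$. Safety implies
$$\mathbf P_{\nu^+}[\mathcal E]\;\epsilon\;\mathbf E_+[m-T_j(m)]\le U_n\,\epsilon n\,(\epsilon\sqrt n)^{-1/\theta}=U_n\,\epsilon\, n^{1-g-\eta/\theta}.$$
Hence $\mathbf E_+T_j(m)=(1-o(1))m$. We have $\mathrm{kl}(v-\epsilon,v+\epsilon)=\mathcal O(\epsilon^2)$ and $\epsilon^{-2}=o(m)$. So (10) forces $\mathbf E_-T_j(m)\ge c/\epsilon^2$ for some constant $c>0$ and all large $n$.

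For large $n$, the vector $u=\nu^-$ satisfies the hypothesis of Lemma 7 for $\mu$. Therefore
$$R_n(\mu)\ge\mathbf P_\mu[\mathcal E]\;\epsilon\;\mathbf E_-T_j(m)\ge n^{1/2-\alpha-\theta g-\eta-o(1)}.$$
Since $\eta$ can be arbitrarily small, the claim follows. ∎

For $u\ne v$, the minimizer in $d_1(u,v)$ differs from $v$, so $d_{1/2}(u,v)<d_1(u,v)$. Thus $\kappa_{1/2}<\kappa_1$ whenever $\kappa_1>0$. As $v\to u$,
$$d_\theta(u,v)\sim\frac\theta{1+\theta}\cdot\frac{(u-v)^2}{2u(1-u)}.$$
For small gaps, keeping the logarithmic guarantee therefore has the same effect on the exponent as discarding a third of the history.

As an example, take $\mu=(3/4,1/4)$ and $3\ln n$ observations per arm. The optimal exponent is about $0.084$ for minimax algorithms, and about $0.227$ for best-of-both-worlds algorithms. Without history it is $1/2$ for both.

### 5.2 How much is history worth under a prior?

We now drop the safety requirement and allow any $n$, any $K$ and any amounts of history. Let $\Theta(a,\delta)$ be the set of $\mu\in[a,1-a]^K$ with $\Delta(\mu)\ge\delta$, where $a,\delta>0$. Let $m=\lfloor an\rfloor$.

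**Theorem 9** *Let $\Pi$ be a finitely supported prior on $\Theta(a,\delta)$, and let $q$ be the posterior distribution of the best arm given the history. Then*
$$\frac{\sqrt m}{48}\,\mathbf ES(q)-\frac K\delta\ \le\ \inf_{\text{algorithms}}\ \sum_\mu\Pi(\mu)R_n(\mu)\ \le\ \sqrt{32n}\;\mathbf ES(q).$$

**Proof** Run HINF($q$). By Lemma 3, $\sum_iq_i\mathrm{Reg}_i\le2\sqrt{8n}\,S(q)$, which gives the upper bound. The lower bound is proved in the appendix. ∎

The value of the history is thus measured by the expected posterior Tsallis entropy of the best arm. For comparison, the bound in [12] for INF started at $q$, with Tsallis parameter $1/2$, is of order $(n\sqrt K\,S(q))^{1/2}$. It decays at only half the exponential rate as the posterior concentrates.

### 5.3 Which regret profiles are achievable?

Let $\rho(\mu,\nu):=\exp\big(-\frac12\sum_jH_j\,d_1(\mu_j,\nu_j)\big)$. If $s$ ranges over the vectors of historic sums, then $\rho(\mu,\nu)=\sum_s\sqrt{\mathbf P_\mu[s]\,\mathbf P_\nu[s]}$.

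**Theorem 10** *(i) If $\mu,\nu\in\Theta(a,\delta)$ have different best arms, then every algorithm satisfies*
$$\big(R_n(\mu)+K/\delta\big)\big(R_n(\nu)+K/\delta\big)\ge m\,\rho(\mu,\nu)^2/120^2.$$

*(ii) Conversely, let $\varphi:\Theta(a,\delta)\to(0,\infty)$ satisfy $\varphi(\mu)\varphi(\nu)\ge n\rho(\mu,\nu)^2$ for all such pairs. Then a single algorithm satisfies, for all $\mu\in\Theta(a,\delta)$,*
$$R_n(\mu)\le\sqrt{32K}\;\varphi(\mu)\prod_j(H_j+1).$$

**Proof** (i) Denote the two factors on the left by $A$ and $B$. Both are positive. Put prior mass $\pi=B/(A+B)$ on $\mu$ and the rest on $\nu$.

If the posterior has masses $q_1$ and $q_2$, then $S(q)=\sqrt{1+2\sqrt{q_1q_2}}-1\ge\frac45\sqrt{q_1q_2}$. Also, $\mathbf E\sqrt{q_1q_2}=\sqrt{\pi(1-\pi)}\,\rho(\mu,\nu)$. Theorem 9 gives
$$\frac{2AB}{A+B}=\pi A+(1-\pi)B\ge\frac{\sqrt m}{60}\cdot\frac{\sqrt{AB}}{A+B}\,\rho(\mu,\nu),$$
which rearranges to the claim.

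(ii) On observing $s$, let $B_i(s)$ be the infimum of $\varphi(\mu)/\mathbf P_\mu[s]$ over all $\mu$ whose best arm is $i$. Since $\mathbf P_\mu[s]\mathbf P_\nu[s]\le\rho(\mu,\nu)^2$, we have $n/B_j\le B_i$ for all $i\ne j$.

Let $\ell$ minimize $B_i$. Then $F_j:=B_j/\sqrt n\ge1$ for $j\ne\ell$. Run HINF with these weights. By (5), $\mathrm{Reg}_i\le\sqrt{32K}\,B_i(s)$ for every $i$. Finally, $\mathbf P_\mu[s]B_*(s)\le\varphi(\mu)$ for each of the $\prod_j(H_j+1)$ values of $s$. ∎

For fixed $K$, $a$ and $\delta$ and logarithmic history, the product inequality is therefore the only obstruction, up to polylogarithmic factors and an additive constant. Without history, part (i) is essentially the trade-off of [9].

## 6 Discussion

History on the best arm plays a different role in the two settings. With i.i.d. rewards it does not affect the leading term of the optimal regret [6], and the experiments in [14] found little long-run effect. Under adversarial order it is essential. If $h_*=0$, then $\kappa_\theta=0$ however large the other $h_j$ are. The reason is that online pulls of the best arm no longer reveal its overall average.

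The gap between the two exponents comes from requiring the stochastic bound uniformly in $\Delta$, as the bounds for HUCB1 and Tsallis-INF do. Suppose that logarithmic regret is wanted only in the limit, for each fixed instance. One can then run HINF2 with $\theta=1$ and cap the handicaps at $1/\ln n$. In the proof of Theorem 6, this adds $\mathcal O(K\ln^2n)$ to the history-dependent bound. It also removes the last term of the stochastic bound once $n\ge e^{4/\Delta}$.

## 7 Conclusions

We studied bandits whose history is representative but whose rewards arrive in adversarial order. History reduces the regret by a factor that is exponential in its amount. We found the exact exponent for minimax algorithms, for best-of-both-worlds algorithms, and for the guarantees in between. We also characterized the optimal regret under a prior and the achievable regret profiles.

Several questions remain. We did not optimize the polynomial factors in $K$ and $D_j^\theta$, and we do not claim an optimal rate of decay once $\kappa_\theta>1/2$. It would also be interesting to treat histories in which all arms are evaluated on the same instances, since correlations between arms could then be used.

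## A Appendix: Proof of the Lower Bound in Theorem 9

**Proof** We may assume $m\ge1$. Condition on the history, and relabel the arms so that $q_1\ge\dots\ge q_K$. Let
$$\omega(y):=\min\{\sqrt{my},\,\delta my\}.$$
Then $\omega(y)/y$ is nonincreasing, and $\omega(y)\ge\sqrt{my}-1/(4\delta)$.

Let $\mathcal A=\{1,\dots,k\}$ be the shortest initial segment with mass at least $1/3$, and let $\mathcal B$ be its complement. We claim that
$$\sum_{j\in\mathcal B}\omega(q_j)\ge\frac12\sum_{j\ge2}\omega(q_j). \tag{11}$$
This is clear if $k=1$. Otherwise $q_2+\dots+q_k\le q_1+\dots+q_{k-1}<1/3$, so $\mathcal B$ has mass more than $1/3$. Hence
$$\sum_{j=2}^k\omega(q_j)\le\frac{\omega(q_k)}{3q_k}\le\sum_{j\in\mathcal B}\omega(q_j),$$
which proves (11).

For $j\in\mathcal B$ let $\epsilon_j=\frac14\min\{\delta,(mq_j)^{-1/2}\}$, so that $\epsilon_jmq_j=\omega(q_j)/4$. Let $u^0$ have mean $1/2$ on $\mathcal A$, and mean $1/2-\epsilon_j$ on each $j\in\mathcal B$. For $j\in\mathcal B$, obtain $u^j$ from $u^0$ by raising arm $j$ to $1/2+\epsilon_j$.

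The adversary uses $u^0$ in the first phase if the true best arm lies in $\mathcal A$, and $u^j$ if it is $j\in\mathcal B$. In both cases the true best arm has the largest first-phase mean, and all differences are at most $\delta/2$. So Lemma 7 applies.

Write $\mathbf E_0$ and $\mathbf E_j$ for the corresponding expectations. Averaged over the posterior, the first-phase regret is at least
$$\sum_{j\in\mathcal B}\epsilon_j\Big(\tfrac13\,\mathbf E_0T_j(m)+q_j\,\mathbf E_j[m-T_j(m)]\Big). \tag{12}$$

We show that each expression in parentheses is at least $mq_j/6$. This is immediate if $\mathbf E_0T_j(m)\ge mq_j/2$. Otherwise we apply (10). We have $q_j\le1/2$, $\epsilon_j\sqrt{mq_j}\le1/4$, and $\mathrm{kl}(\frac12-\epsilon,\frac12+\epsilon)\le9\epsilon^2$ for $\epsilon\le1/4$. Thus
$$\mathbf E_jT_j(m)\le\frac m4+\frac{3m}8,$$
and the second term in parentheses is at least $3mq_j/8$.

By (11), the sum (12) is therefore at least
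$$\frac1{24}\sum_{j\in\mathcal B}\omega(q_j)\ge\frac1{48}\sum_{j\ge2}\omega(q_j)\ge\frac{\sqrt m}{48}\,S(q)-\frac K\delta.$$
Taking the expectation over the history completes the proof. ∎
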